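# How Slowly Smoothed Quantile Matrix Factorization Can Converge: The Exponent $2^{-\Theta(rn)}$ for Ranks $3\le r\le n/8$

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Matrix Factorization (QMF) fits a low-rank matrix under the check loss. A common way to solve it is to smooth the loss at a scale $\delta$. If the QMF solution is unique, the smoothed solutions approach it as $\delta\to0$, and in linear quantile regression the corresponding error is $O(\delta)$. In this paper, we determine the worst-case rate for $n\times n$ matrices of rank $r$, where $3\le r\le n/8$ and $n$ is a large multiple of four. The best exponent $\alpha$ for which the error is always $O(\delta^\alpha)$ is $2^{-\Theta(rn)}$. The lower bound uses small adversarial noise. It holds when every entry is observed, and also for $O(rn)$ measurements with the restricted isometry property. It covers every fixed quantile level and a class of smoothings that contains Nesterov's smoothing, square-root smoothing and Gaussian kernel smoothing. The main ingredient is a system of inequalities in three $s\times s$ matrices that performs $\Omega(s^2)$ successive squarings.

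## 1 INTRODUCTION

Matrix Factorization (MF) estimates a matrix of rank $r$ from linear measurements by writing it as $U^\top V$. With skewed or heavy-tailed data, it is natural to measure the fit by the check loss of quantile regression. The resulting problem, QMF, is neither convex nor smooth.

Liu *et al.* (2023) remove the second difficulty by applying the smoothing of Nesterov (2005) with a parameter $\delta$. They call the new problem NsQMF. By their Theorem 6.1, the two optimal values differ by at most $\delta/4$, and the NsQMF solution converges to the QMF solution as $\delta\to0$. This is the step that transfers their guarantees from NsQMF to QMF.

However, that theorem gives no rate for the solutions, so it does not say how $\delta$ should be chosen. The choice matters, because the gradient of the smoothed loss has a Lipschitz constant of order $1/\delta$.

In this paper, we determine how much of a rate can be added to the theorem. We consider $n\times n$ problems with a unique QMF solution, where $3\le r\le n/8$ and $n$ is a large multiple of four. There are three contributions.

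First, we construct instances with small adversarial noise on which QMF recovers the true matrix exactly, while every smoothed solution has error at least
$$n^{-C}\,\delta^{\,2^{-crn}}\qquad\text{for all }0<\delta\le n^{-C}.$$
Within this range, an inverse polynomial accuracy requires $\delta\le2^{-2^{crn}}$. The instances can be fully observed. They can also have $O(rn)$ measurements that satisfy the isometry condition of Liu *et al.* (2023). The bound holds for the whole class of smoothings defined in Section 4.

Second, we show that the dependence on both $r$ and $n$ is optimal. An effective Łojasiewicz inequality gives an error of $O(\delta^{2^{-Crn}})$ in both observation models whenever the solution is unique.

Third, we give a way to spend a constant fraction of all the degrees of freedom of a low-rank matrix on repeated squaring. A direct encoding uses a new row and column for each squaring, and so it stops after $O(n)$ steps. Ours performs $\Omega(rn)$ steps. For $r=\lfloor n/8\rfloor$, this is one squaring for every $O(1)$ entries of the matrix.

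## 2 RELATED WORK

For linear $L_1$ and quantile regression, the Huber-smoothed solutions depend on $\delta$ in a piecewise linear way. This gives an $O(\delta)$ error and underlies the finite algorithms of Madsen & Nielsen (1993) and Chen (2007). Fractional rates occur in other convex problems. For example, Wang *et al.* (2026) find biases of order $\delta^{2/3}$ and $\delta^{1/3}$ when the nuclear norm is smoothed along a line.

For low-rank problems, Li *et al.* (2020) prove linear growth of the $L_1$ loss under an $\ell_1/\ell_2$ isometry condition, when enough of the observations are exact. Linear growth again yields an $O(\delta)$ error. Josz & Ouyang (2026) compute Kurdyka–Łojasiewicz exponents for exactly parametrized and overparametrized $L_1$ factorization. Gillis & Vavasis (2018) prove that $L_1$ low-rank approximation is NP-hard, which does not restrict the smoothing rate.

The closest general result is the effective Łojasiewicz inequality of Basu & Mohammad-Nezhad (2022); see also Kollár (1999). Its exponent is exponential in the number of variables, and the classical example of repeated squaring shows that this is necessary for arbitrary polynomial systems. Matrix problems can behave much better. A linear matrix inequality of order $n$ can have $\Theta(n^2)$ variables, yet its error bound exponent is at least $2^{-(n-1)}$ (Sturm, 2000). We show that QMF enjoys no such saving.

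Our construction borrows three further ideas. Strassen (1987) uses a separation of scales to extract $\Omega(s^2)$ independent scalar products from one $s\times s$ matrix product. We need the products in sequence, with each output feeding the next, and Lemma 5.1 achieves this. Encoding arithmetic by incidences of vectors is the method behind universality theorems (Mnëv, 1988). Cancelling unwanted entries by repeated sign patterns is related to the use of Hadamard blocks by Gillis & Vavasis (2018).

## 3 PROBLEM FORMULATION

Let $M^*\in\mathbb R^{n\times n}$ have rank $r$, and let $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le p}$. The observations are
$$b_i=\langle A_i,M^*\rangle+\epsilon_i,\qquad i=1,\dots,p.$$
Fix $\tau\in(0,1)$ and write $\rho_\tau(x)=\frac12|x|+(\tau-\frac12)x$. The QMF problem is
$$\min_{\operatorname{rank}M\le r}F_0(M),\qquad F_0(M)=\sum_{i=1}^p\rho_\tau(b_i-\langle A_i,M\rangle).\tag{3.1}$$
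We work with the product $M=U^\top V$, and uniqueness always refers to $M$. The regularizer $\lambda\|UU^\top-VV^\top\|_F^2$ of Liu *et al.* (2023) does not change the optimal products, since every $M$ has a factorization on which it vanishes.

The map $\mathcal A$ has the *$k$-restricted isometry property* ($k$-RIP) with constant $\eta$ if
$$(1-\eta)\|M\|_F^2\le\|\mathcal A(M)\|_2^2\le(1+\eta)\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le k.$$
Liu *et al.* (2023) assume the $6r$-RIP with $\eta<1/25$. An instance is *fully observed* if $\mathcal A$ lists each entry once, in which case $\eta=0$.

Below, $c$ and $C$ denote positive constants that depend at most on $\tau$ and on the smoothing profile of Section 4. We write $O^*(t)$ for a quantity bounded by $n^Ct$ in absolute value.

## 4 SMOOTHING METHODS FOR QMF

**DEFINITION 1.** A *smoothing profile* is an even convex function $\psi$ such that $cx^2\le\psi(x)\le Cx^2$ on $[-1,1]$, and $\psi(x)=|x|-\beta+O(1/|x|)$ as $|x|\to\infty$ for some $\beta>0$.

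Put $\psi_\delta(x)=\delta\psi(x/\delta)$ and $\psi_0(x)=|x|$. The smoothed problem is
$$\min_{\operatorname{rank}M\le r}F_\delta(M),\qquad F_\delta(M)=\sum_{i=1}^p\rho_{\delta,\tau}(b_i-\langle A_i,M\rangle),\tag{4.2}$$
where $\rho_{\delta,\tau}(x)=\frac12\psi_\delta(x)+(\tau-\frac12)x$. We denote any of its minimizers by $\hat M^\delta$.

NsQMF uses the Huber profile, which equals $x^2/2$ on $[-1,1]$ and $|x|-1/2$ elsewhere. The smoothing of Zhu *et al.* (2017) corresponds to $\sqrt{1+x^2}-1$. Kernel smoothing (He *et al.*, 2023) corresponds to $\mathbb E|x-Z|-\mathbb E|Z|$. This is a profile if $Z$ has finite variance and a symmetric density that is continuous and positive at zero.

**PROPOSITION 1.** *For $\delta>0$, the function $\psi_\delta$ is 1-Lipschitz, and*
$$|x|-\beta\delta\le\psi_\delta(x)\le\min\Big\{|x|,\ \frac{Cx^2}{\delta},\ |x|-\beta\delta+\frac{C\delta^2}{|x|}\Big\},\tag{4.3}$$
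$$\psi_\delta(x)+gx\ge-C\delta g^2\qquad\text{for }|g|\le c.\tag{4.4}$$
*Moreover,*
$$F_0(\hat M^\delta)\le\min_{\operatorname{rank}M\le r}F_0(M)+p\beta\delta/2.\tag{4.5}$$

*Proof.* For the first two displays we may take $\delta=1$. The convex function $\psi(x)-x$ has a finite limit at $+\infty$, so it is nonincreasing. This gives the Lipschitz bound and $|x|-\beta\le\psi(x)\le|x|$. The rest of (4.3) follows from Definition 1. Convexity also gives $\psi(x)\ge c\min(x^2,|x|)$, which implies (4.4). Finally, $F_0-p\beta\delta/2\le F_\delta\le F_0$ gives (4.5). ∎

## 5 CONSTRUCTION

We first build a system of matrix inequalities that has only the zero solution, but is very nearly satisfied away from zero. We then express the system through the entries of one matrix of rank $r$.

### 5.1 Many Squarings From a Few Matrix Products

A *block system of order $s$* has unknown $s\times s$ matrices, whose rows and columns are numbered from zero. A *condition* selects some entries of a matrix polynomial and requires them all to be zero, or all to be nonnegative. The polynomial has $O(1)$ terms. Each term is a product of $O(1)$ matrices, of which at least one is unknown, and the constant factors have entries in $\{0,\pm1,\pm2\}$.

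For any index maps $f,f'$, the matrix $(Z_{f(i),f'(j)})_{i,j}$ is obtained from $Z$ by multiplying on both sides by 0/1 matrices. Hence a condition may compare shifted entries. It may also compare up to $s$ arbitrary entries of one polynomial with arbitrary entries of another, by moving them to the diagonal.

**LEMMA 5.1.** *For each $s\ge1$ there are an integer $D_s\ge2^{s^2/25}$ and a block system of order $s$ with $O(1)$ unknowns and conditions. It has an input entry $K_{00}$ and an output entry, with the following properties.*

*(a) The only solution with output zero is the zero solution.*

*(b) For $0<\theta\le1/(2s)$, there is a solution with input $\theta$, output $\theta^{D_s}$, and all entries in $[0,\theta]$.*

*Proof.* For $s\le2$, take two unknowns $K,K'$ that vanish outside the entry $(0,0)$, require $K'=K^2$, and use the output $K'_{00}$. Then $D_s=2$.

Let $s\ge3$ and $h=\lfloor s/3\rfloor$. The unknowns are $K,X,Y$. Require $K$ to be Toeplitz and supported on the diagonals $0,\dots,h$. Write $K_{i,i+t}=\kappa_t$, with $\kappa_t=0$ for $t>h$. The input is $\kappa_0$ and the output is $\kappa_h$. Require $0\le X\le K$ and $0\le Y\le K$ entrywise. For $0\le t<h$ and $0\le i<h$, require
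$$(K^2)_{0,2t}\le2X_{0,t},\qquad (K^2)_{0,2t}\le2Y_{t,2t},\tag{5.6}$$
$$(XY)_{i,i+2t}\le2(XK)_{i+1,i+1+2t},\qquad (XY)_{i,i+2t}\le2(KY)_{i+1,i+1+2t},\tag{5.7}$$
$$(XY)_{h,h+2t}\le2K_{0,t+1}.\tag{5.8}$$
All indices are less than $s$, and each of these five families is one condition.

Put $\xi_{i,t}=X_{i,i+t}$ and $\xi'_{i,t}=Y_{i+t,i+2t}$ for $0\le i\le h$ and $0\le t<h$. For $P,Q\in\{K,X,Y\}$ we have
$$(PQ)_{i,i+2t}=\sum_{l=0}^{2t}P_{i,i+l}Q_{i+l,i+2t},\tag{5.9}$$
and the term with index $l$ lies in $[0,\kappa_l\kappa_{2t-l}]$. If $l\ne t$, then one of $l$ and $2t-l$ exceeds $t$.

(a) Suppose that $\kappa_h=0$ but $K\ne0$. Let $t<h$ be the largest index with $\kappa_t>0$. For this $t$, only the term $l=t$ survives in (5.9). Then (5.6) gives $\xi_{0,t},\xi'_{0,t}>0$, and (5.7) becomes
$$\xi_{i,t}\xi'_{i,t}\le2\kappa_t\min\{\xi_{i+1,t},\xi'_{i+1,t}\}.$$
By induction, $\xi_{h,t}\xi'_{h,t}>0$. Now (5.8) gives $\kappa_{t+1}>0$, a contradiction. Thus $K=0$, and so $X=Y=0$.

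(b) Set
$$\kappa_0=\theta,\qquad \xi_{i,t}=\xi'_{i,t}=\kappa_t^{\,1+2^i},\qquad\kappa_{t+1}=\xi_{h,t}^2\qquad(0\le t<h),$$
and set the other entries of $X$ and $Y$ to zero. The $\kappa_t$ decrease, and $0\le X,Y\le K$. The terms with $l\ne t$ in (5.9) sum to at most
$$2t\,\theta\,\kappa_{t+1}\le\kappa_{t+1}\le\xi_{i,t}^2\le\kappa_t^2.$$
Therefore $(K^2)_{0,2t}\le2\kappa_t^2$ and $(XY)_{i,i+2t}\le2\xi_{i,t}^2$. This proves (5.6) and (5.8). It also proves (5.7), because both right-hand sides there are at least $2\kappa_t\xi_{i+1,t}=2\xi_{i,t}^2$. The output is $\theta^{D_s}$ with
$$D_s=(2+2^{h+1})^h\ge2^{h^2}\ge2^{s^2/25}.\qquad∎$$

The product $XY$ squares the entries of diagonal $t$, but it leaves the results on diagonal $2t$. The comparisons with $XK$ and $KY$ bring them back to diagonal $t$, one position further along. In this way all $h$ diagonals share the same few matrix products.

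### 5.2 Chaining the Stages

Take $q$ copies of this system. Equate the output of each copy to the input of the next, and require the last output to be zero.

We add a slack variable $\zeta$, stored as the entry $(0,0)$ of an unknown $H$ whose other entries must vanish. Require $(H^2)_{00}=\zeta^2=0$, and replace every scalar inequality $f\ge0$ by $f+\zeta\ge0$. This is allowed because the matrix with all entries equal to $\zeta$ is obtained from $H$ by index maps.

Finally, introduce auxiliary unknowns for partial products and partial sums, starting each product from an unknown factor. Every condition then concerns a matrix of the form
$$PP'-Q+Q',\tag{5.10}$$
where each letter is an unknown or a constant matrix. The auxiliary unknowns are polynomials in the original ones, without constant terms. Call the resulting system $\Sigma$, and put $D=D_s^q$. It has $O(q)$ unknowns and conditions. For $s\le n$, Lemma 5.1 gives two properties.

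* **(Σ1)** The only solution is zero. Indeed, $\zeta=0$, and part (a) applies to the stages in reverse order. At this solution all the matrices (5.10) vanish.
* **(Σ2)** For $0<\theta\le1/(2s)$ and $0\le\zeta\le1$, there is an assignment with first input $\theta$ and all entries $O^*(\theta+\zeta)$. Every inequality holds with margin at least $\zeta$. Every scalar equation holds, except for two whose values are $\theta^D$ and $\zeta^2$.

### 5.3 From the System to a Matrix of Rank $r$

Let $3s\le r$. We list row vectors and column vectors in $\mathbb R^r$, and form the matrix of their inner products. The first $r$ vectors in each list are the standard basis vectors $e_1,\dots,e_r$, which we call *anchors*. Most of the others come in blocks of $s$ vectors. A block is written as three $s\times s$ slots, and its last $r-3s$ coordinates are zero.

Include the row block $R_0=[I,0,-I]$ and the column block $S_0=[I;-I;0]$. For each unknown $Z$ of $\Sigma$, include
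$$\begin{aligned}R_1(Z)&=[I,Z,0],&R_2(Z)&=[0,Z,I],&R_3(Z)&=[Z,Z,I],\\S_1(Z)&=[I;0;-Z],&S_2(Z)&=[0;I;-Z],&S_3(Z)&=[Z;-I;Z].\end{aligned}$$
For each condition, include $[P,Q,I]$ and $[P';-I;Q']$, whose product is (5.10). Include one more column, with index $o$ and vector $w\in\mathbb R^r$.

Each list has at most $r+C_0qs$ vectors, where $C_0$ is an absolute constant. For $3\le r\le n/8$ and large $n$, choose
$$s=\min\{\lfloor r/3\rfloor,\lfloor n/(8C_0)\rfloor\},\qquad q=\lfloor n/(8C_0s)\rfloor.$$
Then $r+C_0qs\le n/4$. Since $s=\Omega(r)$ and $qs=\Omega(n)$,
$$D\ge2^{qs^2/25}=2^{\Omega(rn)}.\tag{5.11}$$
Pad both lists with zero vectors to a common length $m\in\{n/4,n\}$. Let $N^0$ be the $m\times m$ matrix obtained when all the unknowns and $w$ are zero. Its entries are integers of size $O(n)$. It has rank $r$, and its anchor block is $I_r$.

Let $\mathcal E$ be the following set of positions.

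1. The inner products with anchors that read a constant coordinate of a vector in the lists, together with the $r$ inner products that read $w$.
2. For each unknown $Z$, the seven blocks
$$R_3S_0,\quad R_0S_3,\quad R_3S_1,\quad R_3S_2,\quad R_2S_2,\quad R_2S_3,\quad R_1S_3.$$
3. For each condition, the blocks
$$[P,Q,I]\,S_1(P),\quad[P,Q,I]\,S_2(Q),\quad R_1(P')\,[P';-I;Q'],\quad R_2(Q')\,[P';-I;Q'],$$
each one included when the argument of its $S$ or $R$ factor is an unknown.
4. The entries of (5.10) that are required to be zero.

Let $\mathcal I$ be the set of entries of (5.10) that are required to be nonnegative. It is disjoint from $\mathcal E$.

Let $\omega$ be the first row of $R_3(K)$, where $K$ belongs to the first stage. In $N^0$ this row has vector $e_{2s+1}$, and we let $\omega'$ be the anchor row with the same vector. Writing $x=N-N^0$, define
$$G_\delta(N)=\sum_{\mathcal E}\psi_\delta(x_{ij})+\sum_{\mathcal I}\big(\psi_\delta(x_{ij})-x_{ij}\big)+x_{\omega o}-x_{\omega'o}.\tag{5.12}$$

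**LEMMA 5.2.** *There is a constant $C_1$ for which the following statements hold. In (b) and (c), $N$ has rank at most $r$ and $\|N-N^0\|_F\le n^{-C_1}$.*

*(a) For each row $i$ and each $l\le r$, some column $j$ with $(i,j)\in\mathcal E$ has vector $\pm e_l$ in $N^0$. The same holds with rows and columns exchanged.*

*(b) $G_0(N)\ge\frac12\sum_{\mathcal E}|x_{ij}|$, with equality only for $N=N^0$.*

*(c) $G_\delta(N)\ge-\beta|\mathcal I|\delta-O^*(\delta\|N-N^0\|_F^2)$.*

*(d) For $0<\theta\le1/(2s)$ and $0<\delta\le1$, there is a matrix $N'$ of rank $r$ with $\|N'-N^0\|_F=O^*(\theta+\delta^{2/3})$ and*
$$G_\delta(N')\le-\beta|\mathcal I|\delta-c\delta\theta^2+C\theta^{2D}/\delta+O^*(\delta^{4/3}).$$

*Proof.* (a) The anchors cover all constant slots and the column $o$. In $N^0$, the blocks $S_1,S_2,S_3$ are signed coordinate blocks for slots $1,2,2$. The blocks $R_1,R_2,R_3$ are coordinate blocks for slots $1,3,3$. Items 2 and 3 therefore cover each remaining slot.

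(b) The anchor block of $N$ is close to $I_r$. Let $v_j$ consist of the entries of column $j$ in the anchor rows. Let $u_i$ consist of the entries of row $i$ in the anchor columns, multiplied by the inverse of the anchor block. Then
$$N_{ij}=u_i\cdot v_j,\tag{5.13}$$
and these vectors are within $O^*(\|N-N^0\|_F)$ of those of $N^0$.

Put $w=v_o$ and $g=u_\omega-u_{\omega'}$. The coordinates of $w$ are among the $x_{ij}$ with $(i,j)\in\mathcal E$, and the last two terms of (5.12) equal $g\cdot w$. Also $\|g\|=O^*(\|N-N^0\|_F)$. Choose $C_1$ so that $\|g\|$ is less than $1/4$ and less than the constant $c$ in (4.4). Then
$$G_0(N)\ge\frac34\sum_{\mathcal E}|x_{ij}|+\sum_{\mathcal I}(|x_{ij}|-x_{ij}).$$
This proves the inequality in (b). Equality forces $x=0$ on $\mathcal E$ and $x\ge0$ on $\mathcal I$.

In that case, item 1 shows that all constant slots have their prescribed values and that $w=0$. Each block in item 2 is now the difference of two of the eight slots labelled $Z$, and the seven equations identify all eight slots. Item 3 identifies them with the occurrences of $Z$ in the conditions. Item 4 and the inequalities on $\mathcal I$ show that these matrices solve $\Sigma$. By (Σ1) they vanish, so $N=N^0$.

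(c) By (4.3), each term over $\mathcal I$ is at least $-\beta\delta$. By (4.4),
$$\sum_l\big(\psi_\delta(w_l)+g_lw_l\big)\ge-C\delta\|g\|^2.$$
All other terms are nonnegative.

(d) Use the assignment (Σ2) with $\zeta=\delta^{2/3}$. The first coordinate of $g$ is $\theta$. Take $w=-c'\delta g$ with a small constant $c'>0$. By (4.3),
$$\sum_l\big(\psi_\delta(w_l)+g_lw_l\big)\le(Cc'^2-c')\delta\|g\|^2\le-c\delta\theta^2.$$
The only other nonzero residuals on $\mathcal E$ are $\theta^D$ and $\zeta^2$. They contribute at most $C\theta^{2D}/\delta+C\delta^{5/3}$. On $\mathcal I$ we have $x_{ij}\ge\delta^{2/3}$, so each term there is at most $-\beta\delta+C\delta^{4/3}$. ∎

Lemma 5.2 explains the mechanism. Without smoothing, the kink at $w=0$ holds $w$ in place. After smoothing, $w$ can move slightly and gain an amount of order $\delta\theta^2$. The opposing term is only of order $\theta^{2D}/\delta$.

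## 6 LOWER BOUND AND OPTIMALITY

We can now state the main result.

**THEOREM 6.1.** *Fix $\tau\in(0,1)$ and a smoothing profile. There are constants $c,C>0$ with the following property. Let $n$ be a sufficiently large multiple of four, and let $3\le r\le n/8$. In each of the two models*

*(i) every entry is observed exactly once,*

*(ii) $p\le Crn$, and $\mathcal A$ has the $6r$-RIP with constant $1/50$,*

*there is an instance with noise $|\epsilon_i|\le1/n$ whose true matrix $M^*$ is the unique solution of (3.1). The matrix $M^*$ has rank $r$, has integer entries of size $O(n)$, and satisfies $\sigma_r(M^*)\ge1$. For every $0<\delta\le n^{-C}$, every solution of (4.2) satisfies*
$$\|\hat M^\delta-M^*\|_F\ge n^{-C}\,\delta^{\,2^{-crn}}.\tag{6.14}$$

Theorem 6.1 concerns global minimizers of the smoothed problem, so a better solver or initialization for that problem cannot remove the error. Among the values $\delta\le n^{-C}$, an error of $n^{-C}/2$ requires $\delta\le2^{-2^{crn}}$. The next theorem shows that the product $rn$ cannot be replaced by anything of larger order.

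**THEOREM 6.2.** *Suppose that $\mathcal A$ has the $r$-RIP with a constant less than one, and that (3.1) has a unique solution $\hat M$. For every smoothing profile there is a constant $B$, depending on the instance and the profile, such that*
$$\|\hat M^\delta-\hat M\|_F\le B\,\delta^{\,2^{-20rn-71}}\qquad\text{for }0<\delta\le1.$$

Thus, in the range of Theorem 6.1 and in either model, the best exponent valid for all instances with a unique solution is $2^{-\Theta(rn)}$.

### 6.1 Proof of Theorem 6.1

The function $G_\delta$ ignores most entries and treats the others unequally. We reproduce it with the ordinary check loss. Let $\varepsilon=n^{-C_2}$, where $C_2\ge1$ is a large constant, and assume $0\le\beta\delta\le\varepsilon$. Until $C_2$ is fixed, the constants in $O^*$ do not depend on it.

**Step 1: four observations for one entry.** Write
$$G_\delta(N)=\sum_{i,j}\big(W_{ij}\psi_\delta(x_{ij})+L_{ij}x_{ij}\big),\qquad W_{ij}\in\{0,1\},\quad L_{ij}\in\{-1,0,1\}.$$
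For each $(i,j)$ define signs $\sigma_k=\sigma_{ij,k}$, indexed by $k\in\mathbb Z_4$, as follows:
$$(\sigma_0,\sigma_1)=\begin{cases}(0,0),&W_{ij}=1,\\(1,1),&W_{ij}=0,\end{cases}\qquad(\sigma_2,\sigma_3)=\begin{cases}(-L_{ij},L_{ij}),&L_{ij}\ne0,\\(1,1),&L_{ij}=0.\end{cases}$$
Define the convex 1-Lipschitz functions
$$\phi_{ij,k}(x)=\tfrac12\mathbf 1\{\sigma_k=0\}\,\psi_\delta(x)-(-1)^k\big(\tau-\tfrac12+\tfrac12\sigma_k\big)x.$$
By (4.3),
$$\rho_{\delta,\tau}\big(\varepsilon\sigma_k-(-1)^kx\big)\ge\rho_\tau(\varepsilon\sigma_k)-\tfrac12\beta\delta|\sigma_k|+\phi_{ij,k}(x).\tag{6.15}$$
The two sides differ by $O(\delta^2/\varepsilon)$ when $|x|\le\varepsilon/2$. Our choice of signs gives
$$\sum_{k\in\mathbb Z_4}\phi_{ij,k}(x)=W_{ij}\psi_\delta(x)+L_{ij}x.\tag{6.16}$$

Both instances below have noise at most $\varepsilon$ and satisfy the $2r$-RIP with constant $1/50$. Let $M$ minimize $F_\delta$, where $\delta=0$ is allowed. By (4.5), $F_0(M)=O^*(\varepsilon)$. Since $\rho_\tau(x)\ge\min(\tau,1-\tau)|x|$, the RIP gives
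$$\|M-M^*\|_F=O^*(\varepsilon).\tag{6.17}$$

**Step 2: the fully observed instance.** Take $m=n/4$. Index rows by pairs $(i,a)$ and columns by pairs $(j,a')$, where $a,a'\in\mathbb Z_4$. Set
$$M^*_{(i,a),(j,a')}=(-1)^{a+a'}N^0_{ij},$$
and give this entry the noise $\varepsilon\sigma_{ij,a+a'}$. The matrix $M^*$ has rank $r$ and contains $I_r$ as a submatrix, so $\sigma_r(M^*)\ge1$.

Let $M$ be a minimizer as above. Applying (5.13) with the anchors that have $a=a'=0$, we can write
$$(-1)^{a+a'}M_{(i,a),(j,a')}=u_i^a\cdot v_j^{a'}=N^0_{ij}+x_{ij}^{a,a'}.$$
By (6.17), all these vectors are within $O^*(\varepsilon)$ of the corresponding vectors of $N^0$. Put
$$\Delta=\sum_{(i,j)\in\mathcal E}\ \sum_{a+a'\in\{0,1\}}|x_{ij}^{a,a'}|.$$
For $(i,j)\in\mathcal E$ we have
$$\big|(u_i^{a+1}-u_i^a)\cdot v_j^{-a}\big|=\big|x_{ij}^{a+1,-a}-x_{ij}^{a,-a}\big|\le\Delta.$$
By Lemma 5.2(a), for each $i$ the vectors $v_j^{-a}$ occurring here include a small perturbation of a signed standard basis. Hence $\|u_i^{a+1}-u_i^a\|=O^*(\Delta)$. The same argument applies to the columns.

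Let $\bar u_i$ and $\bar v_j$ be the averages over $\mathbb Z_4$, and put $\bar N_{ij}=\bar u_i\cdot\bar v_j$. This matrix has rank at most $r$. Since $\bar N-N^0$ is the average of the sixteen matrices $x^{a,a'}$,
$$\|\bar N-N^0\|_F\le\|M-M^*\|_F.\tag{6.18}$$
For each $k\in\mathbb Z_4$,
$$\frac14\sum_au_i^a\cdot v_j^{k-a}-\bar N_{ij}=\frac14\sum_a(u_i^a-\bar u_i)\cdot(v_j^{k-a}-\bar v_j)=O^*(\Delta^2).$$
Let $\Phi_\delta$ be the sum of the constant terms in (6.15) over all observations, so that $\Phi_0=F_0(M^*)$. Apply Jensen's inequality to each $\phi_{ij,k}$ over the four pairs with $a+a'=k$. By (6.16),
$$F_\delta(M)\ge\Phi_\delta+4G_\delta(\bar N)-O^*(\Delta^2).\tag{6.19}$$

We apply the same argument to $F_0(M)$, with one change. For $(i,j)\in\mathcal E$ and $k\in\{0,1\}$, the unsmoothed function $\phi_{ij,k}(x)-|x|/4$ is still convex. Separating the terms $|x|/4$ before using Jensen's inequality gives
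$$F_0(M)-F_0(M^*)\ge\frac\Delta4-O^*(\Delta^2)+4\Big(G_0(\bar N)-\frac12\sum_{\mathcal E}|\bar N_{ij}-N^0_{ij}|\Big).$$
By (6.17), we can choose $C_2$ so large that the error term is at most $\Delta/8$ and Lemma 5.2 applies to $\bar N$. The expression in parentheses is then nonnegative.

If $\delta=0$, the left side is at most zero. Thus $\Delta=0$, and $\bar N=N^0$ by Lemma 5.2(b). All copies of each vector coincide, so $M=M^*$. This proves uniqueness.

If $\delta>0$, then (4.5) gives $\Delta=O^*(\delta)$. Let $N'$ have rank at most $r$, with $\|N'-N^0\|_F\le\varepsilon/2$. The matrix with entries $(-1)^{a+a'}N'_{ij}$ is feasible. By Step 1, its smoothed loss is $\Phi_\delta+4G_\delta(N')+O^*(\delta^2/\varepsilon)$. Comparing with (6.19), we obtain
$$G_\delta(\bar N)\le G_\delta(N')+O^*(\delta^2/\varepsilon).\tag{6.20}$$

**Step 3: the instance with $O(rn)$ measurements.** Take $m=n$ and $M^*=N^0$. By Candès & Plan (2011, Theorem 2.3), there is a map with $O(rn)$ measurement matrices $A'_l$ that has the $6r$-RIP with constant $1/100$. Use both $A'_l/\sqrt2$ and $-A'_l/\sqrt2$, each with noise $\varepsilon$.

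Let $\gamma=1/20$. For every position with $(W_{ij},L_{ij})\ne(0,0)$, add the four measurements $\gamma(-1)^ke_ie_j^\top$ with noise $\gamma\varepsilon\sigma_{ij,k}$. There are $O(rn+qs^2)=O(rn)$ such positions. The combined map has $6r$-RIP constant at most $1/100+4\gamma^2=1/50$.

Each pair of the first kind has residuals $\varepsilon\pm t$ for some $t$. Its total loss is at least $2\tau\varepsilon-\beta\delta$, with an excess of $O(\delta^2/\varepsilon)$ when $|t|\le\varepsilon/2$. For the other measurements, use Step 1 and the identity $\rho_{\delta,\tau}(\gamma x)=\gamma\rho_{\delta/\gamma,\tau}(x)$. We find
$$F_\delta(M)\ge\Phi'_\delta+\gamma G_{\delta/\gamma}(M),$$
where $\Phi'_\delta$ is a constant and $\Phi'_0=F_0(M^*)$. The excess is $O^*(\delta^2/\varepsilon)$ if $M$ has rank at most $r$ and $\|M-M^*\|_F\le\varepsilon/2$.

For large $C_2$, uniqueness follows from (6.17) and Lemma 5.2(b). For $\delta>0$, (6.18) and (6.20) hold with $\bar N=\hat M^\delta$ and with $20\delta$ in place of $\delta$. This factor only changes the constants in the last step.

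**Step 4: the lower bound.** Fix $C_2$, and absorb $1/\varepsilon$ into $O^*$. Choose
$$\theta=n^{-C_3}\delta^{1/(D-1)}.$$
If $C_3$ is large and $\delta$ is at most a sufficiently small power of $1/n$, the matrix $N'$ of Lemma 5.2(d) lies within $\varepsilon/2$ of $N^0$. Moreover,
$$\theta^{2D}/\delta=n^{-C_3(2D-2)}\,\delta\theta^2,$$
so the term $C\theta^{2D}/\delta$ is at most half of $c\delta\theta^2$. Combining (6.20) with parts (c) and (d) of Lemma 5.2, and dividing by $\delta$, gives
$$n^C\|\bar N-N^0\|_F^2\ge\frac c2\,\theta^2-O^*(\delta^{1/3}).$$
For large $n$ we have $D\ge13$, and hence $\theta^2\ge n^{-2C_3}\delta^{1/6}$. The right side is therefore at least $c\theta^2/4$ once $\delta\le n^{-C}$ with $C$ large enough. By (6.18),
$$\|\hat M^\delta-M^*\|_F\ge n^{-C}\delta^{1/(D-1)}.$$
Now (5.11) gives (6.14). ∎

### 6.2 Proof of Theorem 6.2

We use Theorem 1 of Basu & Mohammad-Nezhad (2022), which states the following. Let $\mathcal K\subset\mathbb R^k$ be compact, and let $f,g:\mathcal K\to\mathbb R$ be continuous with $f^{-1}(0)\subset g^{-1}(0)$. Suppose that $\mathcal K$ and the graphs of $f$ and $g$ are described by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|g|^\nu\le B'|f|$ on $\mathcal K$, for some constant $B'$ and some $\nu\le(8d)^{2(k+7)}$.

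By the RIP and (4.5), the matrices $\hat M^\delta$ with $\delta\le1$ exist and form a bounded set. Let $\mathcal K\subset\mathbb R^{2rn}$ be a closed ball that contains a factorization $(U,V)$ of each of them. Take
$$f=F_0(U^\top V)-F_0(\hat M),\qquad g=\|U^\top V-\hat M\|_F^2.$$
The function $f$ is piecewise quadratic, with pieces given by quadratic sign conditions, and $g$ has degree four. Uniqueness gives $f^{-1}(0)\subset g^{-1}(0)$. Hence $\nu\le32^{2(2rn+7)}=2^{20rn+70}$. By (4.5),
$$\|\hat M^\delta-\hat M\|_F^{2\nu}\le B'p\beta\delta/2,$$
which proves the theorem. ∎

## 7 CONCLUDING REMARKS

We have shown that the worst-case exponent of the smoothing error in QMF is $2^{-\Theta(rn)}$, for unique solutions, ranks $3\le r\le n/8$, and large $n$ divisible by four. Small noise and the RIP, even with constant zero, therefore do not guarantee a useful rate in Theorem 6.1 of Liu *et al.* (2023). Such a rate needs a further hypothesis, such as a growth condition on the check loss or a probabilistic model for the noise.

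The result has three limitations. The noise is adversarial, so the bound does not describe typical data. It concerns the minimizers of the smoothed problem and is not a running time bound for arbitrary QMF algorithms. Finally, the construction does not cover ranks below three or close to $n$, and we have not optimized the constant in the exponent.
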